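# What Does a Power Floor Cost? Sharp Limits for Unbiased Audits under Selective Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit with high power at its planning risk can do worse than a coin against a smaller violation. What does it cost to rule this out? An adversary withholds $b$ of $n$ labels, and the auditor makes $k$ truthful queries. We require power at least $\delta-\xi_n$ against every iid violation and every withholding rule, where $\delta$ is the level.

For fixed $k$ and fixed risks, above the critical missing fraction, we find the exact limiting minimax power as a function of the rate at which the slack $\xi_n$ vanishes, provided that rate is subexponential. At the critical fraction we give a necessary and sufficient condition for consistency. At level 5%, with planning risk at most twice the acceptable risk, the smallest workable slack has order $n^{-k/2}$ for $k\le3$. With four or more queries, every subexponential slack works and no exponentially small one does.

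Finally, an exact floor with a fixed target power needs $\Theta(\min\{b,\ 1/\epsilon+(b/n)^2/\epsilon^2\})$ queries at risk gap $\epsilon$, for risks bounded away from zero and one and $n\ge C/\epsilon^2$. All lower bounds cover adaptive audits that use the full record.

## 1 Introduction

An evaluator who plans for a large violation would still like a small one to be flagged at least as often as the false-alarm allowance. For an ordinary binomial sample this costs nothing, since the most powerful one-sided test is unbiased. It becomes costly when an adversary decides which labels the evaluator sees first.

Anonymous (2026), henceforth the *source paper*, derives the fixed-query minimax power in that setting and also exhibits the difficulty. Its 57-query audit of 10% risk has level $.05$ and power above $.95$ at 20% risk, but worst-case power about $.012$ at 12%.

The source paper therefore studies a *power floor*. Its Theorem 6 shows that an exact floor prevents consistency with any fixed number $k$ of queries. It also shows that slack $O((\log n/n)^{k/2})$ restores consistency at the critical missing fraction. The smallest sufficient slack is left open, as is the power that survives at other missing fractions.

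We determine how far that theorem can be improved. With few queries, its logarithm can be removed and its power of $n$ is optimal. Once $k$ passes a threshold of order $\log(1/\delta)$, the slack can be smaller than every power of $n$.

**Contributions.** (i) Above criticality, we give the exact fixed-query frontier under a subexponentially vanishing slack (Section 3). (ii) At criticality, we give the sharp slack for consistency, including its constant (Section 4). (iii) For an exact floor, we give finite-cohort query bounds that match up to constants for interior risks and large enough cohorts (Section 5).

## 2 Experiment and power floors

We use the source paper's truthful experiment. A cohort has error indicators $V_1,\dots,V_n\in\{0,1\}$ with total $K$. A possibly randomized *mask* sees all of them, withholds exactly $b$, and publishes the others. Let $J$ count the published errors. The auditor then uses private randomness to query at most $k$ pending labels, possibly adaptively, and decides whether to reject.

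Fix $0<a<p<1$ and $0<\delta<1$, and put $\epsilon=p-a$. A procedure is *valid* if it rejects with probability at most $\delta$ under every mask and every law in a null class $\mathcal N$. Our results hold for any $\mathcal N$ with

$$\{\mathrm{Bern}(q)^{\otimes n}:q\le a\}\ \subseteq\ \mathcal N\ \subseteq\ \mathcal C_0(a)=\{\text{laws with }K\preceq_{\rm st}\mathrm{Bin}(n,a)\}.$$

This includes the source paper's conditional-risk and count-tail nulls.

Write $\mathbb P_q$ and $\mathbb E_q$ for iid risk $q$. A procedure has *slack* $\xi\in[0,\delta]$ if

$$\mathbb P_q(\text{reject})\ge\delta-\xi\qquad\text{for every }q>a\text{ and every mask}.\tag{1}$$

Let $V_{n,k}(\xi)$ be the supremum of worst-mask power at iid risk $p$ over valid procedures with slack $\xi$. Procedures may know $p$. We call $\xi_n$ *subexponential* if $\log(1/\xi_n)=o(n)$.

**Coordinates.** Set

$$T=\frac{K-na}{b},\qquad u_j=\frac{na-j}{b},\qquad \tau_n=\frac{\sqrt{na(1-a)}}{b}.$$

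The pending error fraction is $u_J+T$, so observing $J=j$ confines $T$ to the *window* $[-u_j,1-u_j]$. At risk $a$, $T$ has mean zero and standard deviation $\tau_n$.

For real $u$, each polynomial $g$ of degree at most $k$ has a unique expansion

$$g(t)=\sum_{z=0}^k f_z\binom kz(u+t)^z(1-u-t)^{k-z}.\tag{2}$$

We call $(f_0,\dots,f_k)$ the *row of $g$ at $u$*. If the row at $u_J$ has entries in $[0,1]$, the auditor can implement $g$. She draws $k$ pending items uniformly with replacement and rejects with probability $f_z$ on seeing $z$ errors. Given the cohort and mask, she rejects with probability exactly $g(T)$.

## 3 Exact frontier under a vanishing slack

Fix $k\ge1$ and suppose $b_n/n\to\beta\in[\epsilon,1)$, so that $\tau_n\asymp n^{-1/2}$. Put

$$d=\frac\epsilon\beta,\qquad U=\Big[\max\Big(0,\frac{a+\beta-1}{\beta}\Big),\ \min\Big(1,\frac a\beta\Big)\Big],\qquad I=U\cap[0,1-d].$$

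The set $U$ indexes the windows compatible with risk $a$. Its subset $I$ indexes those also compatible with risk $p$.

For $u\in[0,1]$, let $\mathcal A(u)$ consist of the polynomials $g$ of degree at most $k$ whose row at $u$ has entries in $[0,1]$ and which satisfy

$$g(0)=\delta,\qquad t\,(g(t)-\delta)\ge0\quad\text{on }[-u,1-u].$$

These are the power functions of unbiased one-sided binomial tests.

For $1\le r\le k+1$ and $0\le w\le\infty$, an *$(r,w)$-family* is a choice of $g_u\in\mathcal A(u)$ for every $u\in U$ such that

- the coefficients of $t^0,\dots,t^{r-1}$ do not depend on $u$;
- the coefficients of $t^r$ lie in an interval of length at most $w$.

No continuity in $u$ is required. Define

$$W_r(w)=\sup_{(r,w)\text{-families}}\ \inf_{u\in I}g_u(d),\qquad W_r=W_r(\infty).\tag{3}$$

Thus $W_r(0)=W_{r+1}$ for $r\le k$, and $W_{k+1}$ uses a single polynomial on all windows.

Finally, let $m_r>0$ be the minimum of $\mathbb E|M(X)|$ over monic polynomials $M$ of degree $r$, where $X$ is standard normal. For example, $m_1=\sqrt{2/\pi}$ and $m_2=4z\Phi'(z)\approx.857$, with $z=\Phi^{-1}(3/4)$.

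**Theorem 1 (Slack frontier).** *Fix $a,p,\delta$ and $k\ge1$. Suppose $b_n/n\to\beta\in(\epsilon,1)$, and let $1\le r\le k$.*

1. *If $\tau_n^r\ll\xi_n\ll\tau_n^{r-1}$, then $V_{n,k}(\xi_n)\to W_r$.*
2. *If $\xi_n/(m_r\tau_n^r)\to w\in(0,\infty)$, then $V_{n,k}(\xi_n)\to W_r(w)$.*
3. *If $\xi_n\ll\tau_n^k$ and $\xi_n$ is subexponential, then $V_{n,k}(\xi_n)\to W_{k+1}$.*

Every subexponential sequence $\xi_n\to0$ has a subsequence in one of these cases.

**Why do coefficients have to match?** At risk $a$, every mask must give rejection probability in $[\delta-\xi_n,\delta]$. A mask can choose between two windows after seeing $T$, so it can exploit the absolute difference of their responses. A mismatch in the coefficient of $t^r$ is worth order $\tau_n^r$. Adjusting lower coefficients reduces its cost to $m_r\tau_n^r$ per unit of mismatch, and no further.

**The top step is the known frontier.** By the Neyman–Pearson lemma, $W_1$ is the minimum over $u\in I$ of the level-$\delta$ power for $\mathrm{Bin}(k,u)$ against $\mathrm{Bin}(k,u+d)$. This is the value in the source paper's Theorem 1. Coefficients in $\mathcal A(u)$ are uniformly bounded, so $W_1(w)=W_1$ for large finite $w$. Hence slack $C/\sqrt n$ retains the whole frontier. This improves the rate $\sqrt{\log n/n}$ in the source paper's Appendix K.4.

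The lower steps have a simple interpretation near criticality.

**Corollary 1 (One more error per step).** *There is $C=C(a,k)$ with the following property. For fixed $p,\delta$, all $\beta>\epsilon$ sufficiently close to $\epsilon$, and $1\le r\le k+1$,*

$$(1-C\delta)\,\mathbb P\{\mathrm{Bin}(k,d)<r\}\ \le\ 1-W_r\ \le\ \mathbb P\{\mathrm{Bin}(k,d)<r\}.$$

*In particular, if $C\delta<1$ and $\beta$ is close enough to $\epsilon$, then $W_1>W_2>\dots>W_{k+1}$.*

At small levels, an auditor on step $r$ must essentially find $r$ errors before rejecting. Each further factor $n^{-1/2}$ in the slack costs one more discovered error. In this regime the order $n^{-1/2}$ is also necessary for retaining the unconstrained frontier.

## 4 How small can the slack be at criticality?

Take $\beta=\epsilon$. Then $d=1$, $I=\{0\}$ and $U=[0,\bar u]$, where $\bar u=\min(1,a/\epsilon)$. Define

$$w_k=\min\{w:\ \text{some }(k,w)\text{-family has }g_0(1)=1\}.\tag{4}$$

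Appendix C.3 shows that the minimum exists and is finite.

**Theorem 2 (Sharp slack for consistency).** *Fix $a,p,\delta$ and $k\ge1$, and suppose $b_n=n\epsilon+O(\sqrt n)$. Then $V_{n,k}(\xi_n)\to1$ if and only if*

$$\xi_n\text{ is subexponential}\qquad\text{and}\qquad\liminf_n\frac{\xi_n}{m_k\tau_n^k}\ge w_k.$$

If $w_k>0$, the threshold is an exact constant times $n^{-k/2}$. If $w_k=0$, there is no polynomial obstruction at all. The next result locates the change. Write $\mathsf T_k$ for the Chebyshev polynomial of degree $k$, and put $N_k=5^{\lfloor k/2\rfloor}2^{\,k\bmod2}$.

**Proposition 1 (Threshold constants).** *For every $k\ge1$,*

$$1-\frac\delta2\big[1+\mathsf T_k(1+2/\bar u)\big]\ \le\ w_k\ \le\ (1-N_k\delta)_+.$$

*If $p\le2a$, then $w_1=(1-2\delta)_+$, $w_2=(1-5\delta)_+$, and $w_3\ge1-72\delta/5$.*

For fixed $a,p$, the first $k$ with $w_k=0$ is therefore $\Theta(\log(1/\delta))$ as $\delta\to0$. At $\delta=.05$ and $p\le2a$ it is **exactly four**.

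**Table 1:** Slack permitting consistency at $a=.1$, $p=.2$, $\delta=.05$, $b=\lfloor.1n\rfloor$. The constants $2.15$ and $5.79$ are rounded values of $2.7m_1$ and $6.75m_2$.

| Queries | Sufficient in the source paper | Sharp threshold |
|---|---|---|
| 1 | $O((\log n/n)^{1/2})$ | $2.15\,n^{-1/2}$ |
| 2 | $O(\log n/n)$ | $5.79\,n^{-1}$ |
| 3 | $O((\log n/n)^{3/2})$ | $27m_3w_3\,n^{-3/2}$, with $.28\le w_3\le.5$ |
| $k\ge4$ | $O((\log n/n)^{k/2})$ | exactly the subexponential sequences |

**Why four queries are enough.** Suppose $u=u_J\in[0,1]$, and draw two independent pairs. Let a pair with zero, one or two errors vote to reject with respective probabilities

$$\frac{(1-u)^2+u^2}{5},\qquad\frac{2(1-u)^2}{5},\qquad\frac{(2-u)^2+(1-u)^2}{5}.\tag{5}$$

This is the row at $u$ of $s(t)=((1+t)^2+t^2)/5$. Both pairs therefore vote to reject with probability $s(T)^2$, whatever $u$ the mask chose. That probability is $1/25<.05$ at the null value $T=0$, and one at the alternative value $T=1$.

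After a small perturbation, the same response extends to slightly more windows. The mask can then influence the outcome only on a null event of exponentially small probability (Appendix B).

## 5 How many queries does an exact floor need?

With zero slack, no fixed budget is consistent. A fixed target power can still be reached. Fix $\rho\in(\delta,1)$, and let $k^\circ$ be the least budget at which a valid procedure with zero slack has worst-mask power at least $\rho$ at $p$. Set $k^\circ=\infty$ if there is none. In this section $\beta=b/n$ and

$$\Lambda=\frac{\arcsin\sqrt\rho-\arcsin\sqrt\delta}{\arcsin\sqrt p-\arcsin\sqrt a}.$$

**Theorem 3 (Query cost of an exact floor).** *For all $1\le b\le n$ and $0<a<p<1$,*

$$k^\circ\ge\min\{b,\ \max(\Lambda,\beta^2\Lambda^2)\}.$$

*There is $C=C(\delta,\rho)$ such that, whenever $n\ge C/\epsilon^2$,*

$$k^\circ\le\min\{b,\ C(1/\epsilon+\beta^2/\epsilon^2)\}.$$

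*The procedure giving the upper bound has the same rejection probability under every mask, on every fixed cohort.*

When $a$ and $p$ stay in a compact subinterval of $(0,1)$, we have $\Lambda\asymp1/\epsilon$ and the bounds match up to constants.

**Which term is the price of the floor?** Without a floor, $O(1+\beta^2/\epsilon^2)$ queries suffice on such cohorts. Indeed, if $k$ draws reveal $Z$ errors, then $(J+bZ/k)/n$ estimates $K/n$ without bias and with variance at most $\beta^2/(4k)$. One can threshold it at $(a+p)/2$.

The term $1/\epsilon$ is thus due to the floor, and it dominates when $\beta\ll\sqrt\epsilon$. At the critical fraction with interior risks, a bounded budget suffices without a floor as $\epsilon\to0$. An exact floor needs order $1/\epsilon$.

**A numerical comparison.** Take $a=.1$, $p=.2$, $\delta=.05$ and $\rho=.95$. Then $\Lambda\approx7.89$, so at least eight queries are necessary for every $n$ and every $b\ge8$. At $\beta=.1$, the source paper's limiting bound $1-.95/3^k$ requires only three.

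## 6 Earlier work and scope of the contribution

**Selective-label audits.** The experiment, the floor, and the unconstrained frontier are due to Anonymous (2026). We also take three ideas from its Appendix K: the reduction to response tables, the weighted inequality (6) below, and the fact that an exact floor forces one global polynomial. We re-derive them for completeness. The coefficient constraints, their attainment, and the matching budget bounds are the additions here.

Vallinayagam et al. (2026) study robust testing when observations are deleted. Anthony and Salehzadeh Nobari (2026) give label lower bounds for auditing an excluded pool. Their results concern sample or label complexity without a power floor.

**Similar and nearly similar tests.** The link between unbiasedness and constant size on the null boundary is classical (Lehmann and Scheffé, 1950). Andrews (2012) shows that this requirement can lead to poor power for moment inequalities. Moreira and Mourão (2016) construct approximately similar tests numerically. Theorems 1 and 2 quantify the passage between the two requirements when the nuisance is an outcome-aware mask.

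**Polynomial tools.** Rows are Bernstein coefficients. Their role in simulation from finitely many coin flips is established (Goyal and Sigman, 2012), as is their description by polar forms (Ramshaw, 1989). Bernstein-type inequalities are a standard source of degree and query lower bounds (Paturi, 1992; Nayak and Wu, 1999).

Our upper bound in Theorem 3 approximates a step by a polynomial and estimates that polynomial without bias, an idea familiar from Lepski et al. (1999). Here the estimate must also lie in $[0,1]$ on every sample. We ensure this with a symmetric-polynomial inequality of the type in Gopalan and Yehudayoff (2014) and Tao (2023).

## 7 Conclusion and limitations

A power floor limits how much the withholding party can move the verdict. Polynomial slack forces the responses on different windows to share their first few coefficients. Smaller slack forces a common polynomial near the null, and zero slack forces one everywhere when $k<b$.

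**What remains open.** We do not find the exact limiting power for exponentially small slack, or at criticality when consistency fails. The constant $w_3$ is characterized by (4), but only bracketed numerically. The upper constant in Theorem 3 is not optimized.

**Scope.** Queries are truthful and there is one deadline. Theorems 1 and 2 fix the risks, level and budget. They are not finite-cohort certificates: the first threshold in Table 1 still exceeds $\delta$ at $n=1000$.

## A Constraints on every audit

### A.1 Reduction to a table

Call $j\in\{0,\dots,n-b\}$ *feasible* for $K$ if $j\le K\le j+b$. A *selection* is a choice of feasible $j(K)$ for each $K$. Its mask publishes $j(K)$ errors and $n-b-j(K)$ correct labels, chosen uniformly within each type.

**Lemma 1 (Anonymous, 2026, Appendix K).** *For every procedure with budget $k\le b$ there are numbers $f(j,z)\in[0,1]$ with the following property. Under any iid risk $q$ and any selection, the rejection probability is $\mathbb E_qG_{j(K)}(K)$, where*

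$$G_j(K)=\sum_{z=0}^kf(j,z)\binom kz\frac{(K-j)_z\,(b-K+j)_{k-z}}{(b)_k}$$

*and $(x)_z$ is the falling factorial. If the procedure is valid with slack $\xi$, then*

$$\mathbb E_a\Big[\max_{j\text{ feasible}}G_j(K)-\min_{j\text{ feasible}}G_j(K)\Big]\le\xi.\tag{6}$$

*Proof.* Pad the audit to $k$ distinct queries. Given $K$ and $j$, the published record is uniform among records with $j$ errors. The pending errors form a uniform subset of size $K-j$. Each adaptively chosen position therefore yields the next draw without replacement.

The number $Z$ of errors found is hypergeometric, and given $Z$ their order is uniform. So the law of the whole transcript given $(K,j,Z)$ depends only on $(j,Z)$. Let $f(j,Z)$ be the conditional rejection probability.

The maximizing selection rejects with probability at most $\delta$ at risk $a$. The minimizing selection rejects with probability at least $\delta-\xi$ at every $q>a$, hence at $a$ by continuity. Subtracting gives (6). ∎

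### A.2 Limiting responses

Fix $k$ and let $b_n/n\to\beta\in[\epsilon,1)$. Consider, along a subsequence, valid procedures with slack $\xi_n\to0$ whose worst-mask powers at $p$ converge to $v$.

Put $g_{n,j}(t)=G_j(na+b_nt)$. Uniformly in $j$, its coefficients are within $O(1/n)$ of those of the polynomial with row $f(j,\cdot)$ at $u_j$. Hence every sequence $j_n$ has a subsequence with $u_{j_n}\to u$ and $g_{n,j_n}\to g$, where the row of $g$ at $u$ has entries in $[0,1]$. We call $(u,g)$ a *limit* of $j_n$.

A sequence is *central* if both $(na-j_n)/\sqrt n$ and $(j_n+b_n-na)/\sqrt n$ tend to $+\infty$.

**Lemma 2.** *If $(u,g)$ is a limit of a central sequence, then $g\in\mathcal A(u)$. If also $u<1-d$, then $g(d)\ge v$.*

*Proof.* Use a selection that picks $j_n$ whenever it is feasible. Let $t=0$ or $t\in(-u,1-u)$, and take $q=a+\beta t$. Under risk $q$, $T\to t$ in probability and $j_n$ is feasible with probability tending to one. The rejection probability therefore tends to $g(t)$.

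Validity gives $g(t)\le\delta$ for $t\le0$. The floor, extended to $q=a$ by continuity, gives $g(t)\ge\delta$ for $t\ge0$. Taking $t=d$ gives the last claim. ∎

### A.3 The cost of a coefficient mismatch

**Lemma 3.** *Suppose $\xi_n/(m_r\tau_n^r)\to w\in[0,\infty)$, where $1\le r\le k$. Let $g$ and $\tilde g$ be limits of two central sequences along a common subsequence. Then their coefficients below order $r$ agree, and their coefficients of order $r$ differ by at most $w$.*

*Proof.* Write the difference of the two finite responses as $\Delta_n(t)=\sum_i\Delta_{n,i}t^i$, with $\Delta_{n,i}\to\Delta_i$. Put

$$P_n(x)=\tau_n^{-r}\Delta_n(\tau_nx)=\sum_i\tau_n^{i-r}\Delta_{n,i}x^i,\qquad X_n=T/\tau_n.$$

For each fixed $L$, both indices are eventually feasible on $\{|X_n|\le L\}$. By (6),

$$\limsup_n\ \mathbb E_a\big[|P_n(X_n)|\,\mathbf 1\{|X_n|\le L\}\big]\le m_rw.\tag{7}$$

At risk $a$, $X_n$ converges in law to a standard normal $X$. It follows that the coefficients of $P_n$ are bounded. Otherwise, dividing by the largest and passing to a subsequence would give a nonzero polynomial $P$ with $\mathbb E[|P(X)|\mathbf 1\{|X|\le1\}]=0$. Hence $\Delta_i=0$ for $i<r$.

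Any subsequential limit $P$ of $P_n$ has degree at most $r$, and its coefficient of order $r$ is $\Delta_r$. Passing to this limit in (7) and letting $L\to\infty$ gives $m_r|\Delta_r|\le\mathbb E|P(X)|\le m_rw$. ∎

## B Attaining a family

**Lemma 4.** *Fix $k$ and let $b_n/n\to\beta\in[\epsilon,1)$. Let $(g_u)$ be an $(r,w)$-family with $w<\infty$, and put $v=\inf_{u\in I}g_u(d)$. For each $\eta\in(0,1)$ and all large $n$, there is a procedure valid under $\mathcal C_0(a)$ with worst-mask power at least $(1-\eta)v-o(1)$ at $p$. Its slack is at most*

$$\big((1-\eta)wm_r+o(1)\big)\tau_n^r\quad\text{if }r\le k,\qquad\quad e^{-cn}\quad\text{if }r=k+1,$$

*where $c>0$ does not depend on $n$.*

*Proof.* **Creating margins.** Let $\gamma=\min(\delta,1-\delta)/2$ and $h(t)=\delta+\gamma t$. For $u\in[0,1]$, the row of $h$ at $u$ is $\delta+\gamma(z/k-u)\in[\gamma,1-\gamma]$. Put

$$g_u^\eta=(1-\eta)g_u+\eta h,\qquad\mu=\eta\gamma/2.$$

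The row of $g_u^\eta$ at $u$ lies in $[2\mu,1-2\mu]$. The polynomial $(g_u^\eta(t)-\delta)/t$ is at least $2\mu$ on $[-u,1-u]$.

All coefficients are uniformly bounded. So there is $\theta\in(0,1)$ such that, whenever $|u'-u|\le\theta$,

$$\text{the row of }g_u^\eta\text{ at }u'\text{ lies in }[\mu,1-\mu],\qquad\frac{g_u^\eta(t)-\delta}{t}\ge\mu\ \text{ on }[-u',1-u'].\tag{8}$$

**Reducing the mismatch.** Suppose $r\le k$. Let $c_u$ be the coefficient of $t^r$ in $g_u^\eta$. Let the smallest closed interval containing all $c_u$ have midpoint $\bar c$ and length $\omega\le(1-\eta)w$. Let $Q(t)$ be the sum of the common terms below order $r$ and $\bar ct^r$.

With $M_r$ a monic polynomial attaining $m_r$, set

$$g_{u,n}(t)=g_u^\eta(t)+(c_u-\bar c)\big[\tau_n^rM_r(t/\tau_n)-t^r\big].$$

This changes the coefficients by $O(\tau_n)$. For $|t|\le1$ and a constant $C_1$,

$$|g_{u,n}(t)-Q(t)|\le D_n(t):=\frac\omega2\,\tau_n^r|M_r(t/\tau_n)|+C_1|t|^{r+1}.\tag{9}$$

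If $r=k+1$, let $g_{u,n}=Q$ be the common polynomial $g_u^\eta$, and put $D_n=0$.

**Assigning responses.** Assign to each $j$ a polynomial $R_j$ by the first applicable rule.

1. If $u_j$ is within $\theta$ of $I$, use $g_{u,n}$ for the nearest $u\in I$.
2. If $u_j$ is within $\theta$ of $U$, use $g_{u,n}$ for the nearest $u\in U$.
3. If $u_j<-\theta$, use the constant $1-\mu$. If $u_j>1+\theta$, use the constant $\mu$.

The extreme values of $u_j$ converge to $(a+\beta-1)/\beta$ and $a/\beta$, so these rules cover all $j$ for large $n$. By (8), the row of $R_j$ at $u_j$ eventually lies in $[\mu/2,1-\mu/2]$.

**Monotone envelopes.** Choose a fixed $\theta_1\in(0,\theta)$ so small that, for large $n$, both $Q\pm D_n$ are nondecreasing and $[0,1]$-valued on $[-\theta_1,\theta_1]$. For $r\ge2$ this is possible because $Q'(0)\ge2\mu$, while $D_n$ has Lipschitz constant $O(\theta_1+\tau_n)$ there. For $r=1$ we have $M_1(x)=x$ and $\bar c-\omega/2\ge2\mu$, so all slopes are at least $2\mu-2C_1\theta_1$.

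Put $\kappa=\mu\theta_1/2$. For large $n$, on its own window, each $R_j$ is at least $\delta+\kappa$ when $t\ge\theta_1$ and at most $\delta-\kappa$ when $t\le-\theta_1$. This follows from (8) under rules 1 and 2. Under rule 3 it follows because the window lies in $t>\theta$ or in $t<-\theta$, respectively. Define

$$\big(H^-(t),H^+(t)\big)=\begin{cases}(0,\ \delta-\kappa),&t<-\theta_1,\\ \big(\min\{Q-D_n,\delta+\kappa\},\ \max\{Q+D_n,\delta-\kappa\}\big),&|t|\le\theta_1,\\ (\delta+\kappa,\ 1),&t>\theta_1.\end{cases}$$

Both functions are nondecreasing, and $H^-\le R_j\le H^+$ on the window of $j$. For large $n$ they equal $Q-D_n$ and $Q+D_n$ on a fixed neighborhood of zero.

**Validity and slack.** Let $s_n=\mathbb E_aH^+(T)-\delta$, which tends to zero. For large $n$ the auditor can implement $R_J-s_n$ by (2). On every cohort and mask, her rejection probability lies between $H^-(T)-s_n$ and $H^+(T)-s_n$.

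Stochastic order now gives size at most $\delta$ under $\mathcal C_0(a)$. It also gives (1) with slack $\mathbb E_a[H^+(T)-H^-(T)]$. By Hoeffding's inequality this is at most $2\mathbb E_aD_n(T)+2e^{-c'n}$ for some $c'>0$. This settles the case $r=k+1$. For $r\le k$, convergence of standardized binomial laws and moments gives

$$2\mathbb E_aD_n(T)=(\omega m_r+o(1))\tau_n^r.$$

**Power.** At risk $p$, $T\to d$ in probability. If $|T-d|\le\theta$, every feasible $j$ has $u_j\le1-d+\theta$. For large $n$, either $u_j$ is within $\theta$ of $I$, or $u_j<-\theta$. In the first case the rejection probability is at least $(1-\eta)v-O(|T-d|)-o(1)$. In the second it is $1-\mu-o(1)$, which is at least $(1-\eta)v-o(1)$. ∎

## C Proofs of the fixed-query results

### C.1 Theorem 1

**Upper bound.** Take procedures whose powers converge, along a subsequence, to $v=\limsup_nV_{n,k}(\xi_n)$. Both $U$ and $I$ have nonempty interior. Let $S$ be a countable dense subset of the interior of $U$ that omits $1-d$.

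For $u\in S$, the sequence $j_n=\lfloor na-ub_n\rfloor$ is central. A diagonal subsequence gives limits $g_u$ for all $u\in S$ at once. By Lemma 2, $g_u\in\mathcal A(u)$, and $g_u(d)\ge v$ for $u\in S\cap I$.

For $u\in U\setminus S$, take $g_u$ to be a limit point of $g_{u'}$ as $u'\to u$ in $S$, approaching within $I$ if $u\in I$. Both properties persist, as do any bounds on differences of coefficients.

Lemma 3 supplies those bounds. In case 2, apply it with $(r,w)$. In case 1, apply it with $(r-1,0)$, nothing being needed when $r=1$. In case 3, apply it with $(k,0)$. We obtain an $(r,w)$-, $(r,\infty)$- or $(k+1,\infty)$-family, respectively. So $v$ is at most the stated limit.

**Lower bound.** Apply Lemma 4 to any family allowed in (3). In cases 1 and 3, bounded coefficients make it a family with some finite $w$. In all three cases the resulting slack is eventually at most $\xi_n$. Let $\eta\downarrow0$ and take the supremum over families. ∎

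### C.2 Corollary 1

For $\beta$ near $\epsilon$ we have $I=[0,1-d]$. Also $a\in U$. At $u=0$, the basis polynomial with index $z$ in (2) vanishes to order exactly $z$ at zero. So the first $r$ row entries and the first $r$ coefficients determine each other through a fixed triangular linear map.

**Lower bound on $1-W_r$.** In any $(r,\infty)$-family, $0\le g_a\le\delta$ on $[-a,0]$. By equivalence of norms on polynomials, the coefficients of $g_a$ are $O_{a,k}(\delta)$. The first $r$ of them are shared with $g_0$. The row of $g_0$ at zero therefore has $f_z\le C\delta$ for $z<r$, and

$$1-g_0(d)\ge(1-C\delta)\,\mathbb P\{\mathrm{Bin}(k,d)<r\}.$$

**Upper bound on $1-W_r$.** This is trivial for $r=k+1$, so let $r\le k$. For $u\notin I$ take $g_u=h$, with $h$ as in Appendix B. For $u\in I$, set $f_z=1$ for $z\ge r$, and choose $f_0,\dots,f_{r-1}$ so that $g_u$ agrees with $h$ below order $r$.

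At $u=0$ this linear system is nonsingular, with solution $f_z=\delta+\gamma z/k$. That solution is strictly increasing and lies in $(0,1)$. The same holds for all $u\in I$ when $d$ is near one. A nondecreasing row gives a nondecreasing response, so $g_u\in\mathcal A(u)$. Finally,

$$g_u(d)\ge\mathbb P\{\mathrm{Bin}(k,u+d)\ge r\}\ge\mathbb P\{\mathrm{Bin}(k,d)\ge r\}.$$

The steps are strict because $\mathbb P\{\mathrm{Bin}(k,d)<r\}\asymp(1-d)^{k-r+1}$ as $d\uparrow1$. ∎

### C.3 Theorem 2

**The minimum in (4).** Taking $g_0=\delta+(1-\delta)t^k$ and $g_u=\delta$ for $u>0$ shows that the infimum is finite. Along a minimizing sequence of families, pass to a subsequence on which the common coefficients and the infimum of the order-$k$ coefficients converge. Then choose a limit point of $g_u$ separately for each $u$. The resulting family attains the infimum.

**Sufficiency.** Apply Lemma 4 to a minimizing family. If $w_k>0$, its slack is eventually below $\xi_n$ by the second condition. If $w_k=0$, the family is a single polynomial and we use $r=k+1$. Its slack is then eventually below $\xi_n$ by the first condition. In both cases $\liminf_nV_{n,k}(\xi_n)\ge1-\eta$ for every $\eta>0$.

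**A window that must reject.** Now suppose valid procedures with slack $\xi_n$ have worst-mask power tending to one. Use the selection $j=K-b_n$ whenever $K\ge b_n$. All pending labels are then errors, so $f(K-b_n,k)\to1$ in probability at risk $p$.

For each fixed $L>0$, the event $L\sqrt n\le na-(K-b_n)\le2L\sqrt n$ has probability bounded away from zero for large $n$. This follows from the central limit theorem and $b_n=n\epsilon+O(\sqrt n)$. Some indices $j$ with $L\sqrt n\le na-j\le2L\sqrt n$ therefore have $f(j,k)\to1$.

Letting $L$ grow slowly gives a central sequence $j_n$ with $u_{j_n}\to0$ and $f(j_n,k)\to1$. Along any subsequence with $\xi_n\to0$, Lemma 2 shows that its limits satisfy

$$g\in\mathcal A(0),\qquad g(0)=\delta,\qquad g(1)=1.\tag{10}$$

**Necessity of the constant.** Suppose $\xi_n/(m_k\tau_n^k)\to w<w_k$ along a subsequence. Take $g_0=g$ from (10). Along a further subsequence, construct $g_u$ for $u\in U\setminus\{0\}$ as in Appendix C.1. By Lemma 3 these polynomials form a $(k,w)$-family with $g_0(1)=1$. This contradicts (4).

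**Necessity of subexponential slack.** Suppose $\xi_n\le e^{-cn}$ along a subsequence, with $c>0$. Choose $\theta\in(0,1/2)$ so small that $p+\theta\epsilon<1$ and, for large $n$, every count with $|T|\le2\theta$ has $\mathrm{Bin}(n,a)$ mass at least $e^{-cn/2}$. This is possible because the mass at $K$ is at least $(n+1)^{-1}e^{-n\,\mathrm{KL}(K/n\|a)}$.

Put $j_n'=\lceil na+\theta b_n\rceil$. Both $j_n$ and $j_n'$ are eventually feasible whenever $\theta\le T\le2\theta$. By (6), their responses differ there by at most $e^{-cn/2}$. Their limits thus agree on an interval, and are the same polynomial $g$.

The row $(f_z)$ of $g$ at $-\theta$ therefore has entries in $[0,1]$. By (2), $1=g(1)$ is the average of these entries under $\mathrm{Bin}(k,1-\theta)$. That law has full support, so every $f_z=1$ and $g\equiv1$. This contradicts $g(0)=\delta$. ∎

### C.4 Proposition 1

The *polar form* of $g(t)=\sum_ic_it^i$ is

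$$\widehat g(t_1,\dots,t_k)=\sum_ic_i\,\sigma_i(t_1,\dots,t_k)\Big/\binom ki,$$

where $\sigma_i$ is the $i$th elementary symmetric polynomial. It is the unique symmetric function that is affine in each variable and equals $g$ on the diagonal.

Substitute $t=(u+t)(1-u)+(1-u-t)(-u)$ in each variable and expand. This shows that the row entry $f_z$ at $u$ is the value of $\widehat g$ at $z$ copies of $1-u$ and $k-z$ copies of $-u$.

**Upper bound.** For $u\in[0,1]$, the degree-one row of $\ell(t)=(1+t)/2$ is $((1-u)/2,(2-u)/2)$, and the degree-two row of $s$ is (5). All these entries lie in $[0,1]$. Products inherit this property: run the tests on separate draws, reject if all do, and average over orderings with the same error count.

So $\psi=s^{\lfloor k/2\rfloor}\ell^{\,k\bmod2}$ has its row in $[0,1]$ at every $u\in[0,1]$. It satisfies $\psi(0)=1/N_k$ and $\psi(1)=1$. Moreover $\psi\le\psi(0)$ on $[-1,0]$, and $\psi\ge\psi(0)$ on $[0,1]$.

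If $N_k\delta\ge1$, mix $\psi$ with the constant one to give it value $\delta$ at zero. This single polynomial shows $w_k=0$. Otherwise take

$$g_u=N_k\delta\,\psi\quad(u>0),\qquad g_0=N_k\delta\,\psi+(1-N_k\delta)t^k.$$

The added term changes only the last row entry at zero, raising it to one. Hence $w_k\le1-N_k\delta$.

**General lower bound.** In a $(k,w)$-family with $g_0(1)=1$, we have $1\le g_{\bar u}(1)+w$. Also $0\le g_{\bar u}\le\delta$ on $[-\bar u,0]$. A polynomial of degree at most $k$ bounded in absolute value by one on $[-1,1]$ is at most $\mathsf T_k(x)$ for $x\ge1$ (Borwein and Erdélyi, 1995). Rescaling gives $g_{\bar u}(1)\le\frac\delta2[1+\mathsf T_k(1+2/\bar u)]$.

**One, two and three queries.** If $p\le2a$, then $U=[0,1]$. Let $(f_z)$ be the row of $g_1$ at $u=1$. Then $f_k=g_1(0)=\delta$ and $f_0=g_1(-1)\le\delta$.

For $k=1$, $g_1(1)=2\delta-f_0\le2\delta$. For $k=2$, $g_1(1)=4\delta-4f_1+f_0\le5\delta$. Together with $1\le g_1(1)+w$, these match the upper bounds.

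For $k=3$, write $g_u=g_1+\Delta_ut^3$, so that $\Delta_1=0$. The condition $g_0(1)=1$ and nonnegativity of row entry $z=2$ at $u=2/3$ read

$$1=8\delta-12f_2+6f_1-f_0+\Delta_0,$$

$$0\le27\,\widehat g_{2/3}\big(-\tfrac23,\tfrac13,\tfrac13\big)=16\delta+24f_2-15f_1+2f_0-2\Delta_{2/3}.$$

The multipliers of $f_z$ are the coefficients of $y^z$ in $(2y-1)^3$ and $(2+y)(4y-1)^2$, respectively. Add $2/5$ of the second relation to the first, and discard the nonpositive terms in $f_2$ and $f_0$. This gives

$$1\le\tfrac{72}5\delta+\tfrac15(\Delta_0-\Delta_1)+\tfrac45(\Delta_0-\Delta_{2/3})\le\tfrac{72}5\delta+w.\qquad∎$$

## D Proof of the exact-floor budget

We use two classical facts (Borwein and Erdélyi, 1995). Let $S$ be a real trigonometric polynomial of degree at most $M$ with $|S|\le1$ on $\mathbb R$. Then $S'^2+M^2S^2\le M^2$ on $\mathbb R$, which is the Bernstein–Szegő inequality. Also $|S(\zeta)|\le e^{M|\operatorname{Im}\zeta|}$ for complex $\zeta$.

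### D.1 Lower bound

Take a valid procedure with zero slack, worst-mask power at least $\rho$, and budget $k<b$. By (6), all feasible $G_j(K)$ agree at every $K$. Adjacent windows share $b\ge k+1$ counts, so all $G_j$ equal one polynomial $G$ of degree at most $k$.

Then $P(q)=\mathbb E_qG(K)$ has degree at most $k$ and maps $[0,1]$ into $[0,1]$. It satisfies $P(a)=\delta$ and $P(p)\ge\rho$. Applying Bernstein–Szegő to $2P(\sin^2(\zeta/2))-1$ gives, for $0<q<1$,

$$|P'(q)|\le k\sqrt{\frac{P(q)(1-P(q))}{q(1-q)}}.\tag{11}$$

For a second bound, give $n-b$ fixed positions risk $q$ and the other $b$ risk $q'$, all independently. Treating the latter as pending, we have

$$\Psi(q,q'):=\mathbb E\,G(K)=\mathbb E\,f(J,Z),$$

where $J\sim\mathrm{Bin}(n-b,q)$ and $Z\sim\mathrm{Bin}(k,q')$ are independent.

The first expression is symmetric in the $n$ individual risks, so $\partial_{q'}\Psi(q,q)=\beta P'(q)$. The second shows that this derivative equals $\operatorname{Cov}(f(J,Z),Z)/(q(1-q))$. Since $f(J,Z)\in[0,1]$ has mean $P(q)$, Cauchy–Schwarz gives

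$$\beta|P'(q)|\le\sqrt k\,\sqrt{\frac{P(q)(1-P(q))}{q(1-q)}}.\tag{12}$$

The nonconstant polynomial $P$ equals zero or one at only finitely many points. Integrating (11) and (12) therefore yields

$$\arcsin\sqrt\rho-\arcsin\sqrt\delta\le\min\{k,\sqrt k/\beta\}\,\big(\arcsin\sqrt p-\arcsin\sqrt a\big).$$

Hence $k\ge\max(\Lambda,\beta^2\Lambda^2)$.

### D.2 Upper bound

**A monotone approximate step.** Put $\eta=\min(\delta,1-\rho)/3$. Let $m$ be the least odd integer at least $32/(\eta\epsilon)$, and define

$$F(y)=\int_{-1}^y\frac{\mathsf T_m(x)^2}{x^2}\,dx\ \Big/\int_{-1}^1\frac{\mathsf T_m(x)^2}{x^2}\,dx.$$

This is a nondecreasing polynomial of degree $M=2m-1$ that maps $[-1,1]$ onto $[0,1]$.

For $|x|\le1/m$ we have $|\mathsf T_m(x)|=|\sin(m\arcsin x)|\ge2m|x|/\pi$. The denominator is thus at least $8m/\pi^2\ge m/2$. Since $|\mathsf T_m|\le1$ on $[-1,1]$, it follows that $F(-y)=1-F(y)\le2/(my)$ for $0<y\le1$.

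Set $g(x)=F\big((x-\tfrac{a+p}2)/4\big)$. Then $g\le\eta$ on $[0,a+\epsilon/4]$ and $g\ge1-\eta$ on $[p-\epsilon/4,1]$.

**Derivative bounds.** On the disc $|z|\le1/2$, the function $\arccos$ is analytic with derivative of modulus at most two. Take real $|y|\le1/4$ and $1\le r\le M$. On the circle $|z-y|=r/(4M)$ we then have $|\operatorname{Im}\arccos z|\le r/(2M)$. The growth bound for $F(\cos\zeta)$ gives $|F(z)|\le e^{r/2}$ there. By Cauchy's estimate,

$$\frac{|g^{(r)}(x)|}{r!}\le\Big(\frac{\sqrt e\,M}{r}\Big)^r\qquad(0\le x\le1).\tag{13}$$

**An unbiased estimate that stays bounded.** Let $k=\max\{M,\lceil2M^2\beta^2/\eta\rceil\}$. Draw $k$ pending labels $Y_i$ uniformly with replacement, which needs at most $\min(k,b)$ distinct queries. Put $x_i=(J+bY_i)/n\in[0,1]$.

Given the cohort and mask, the $x_i$ are independent with mean $K/n$. The polar form is affine in each variable, so

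$$\mathbb E\big[\widehat g(x_1,\dots,x_k)\mid\text{cohort, mask}\big]=g(K/n).\tag{14}$$

Let $\bar x$ be the average of the $x_i$, and put $y_i=x_i-\bar x$. On every sample, $\sum_iy_i=0$ and $\sum_iy_i^2\le k\beta^2/4$. For complex $z$, the arithmetic–geometric mean inequality gives

$$\prod_i|1+zy_i|^2\le\big(1+|z|^2\beta^2/4\big)^k\le e^{k|z|^2\beta^2/4}.$$

Cauchy's estimate on the circle $|z|^2=4r/(k\beta^2)$ now yields $|\sigma_r(y)|\le(ek\beta^2/(4r))^{r/2}$.

Expanding about $\bar x$ and using $\sigma_1(y)=0$,

$$\widehat g(x_1,\dots,x_k)-g(\bar x)=\sum_{r=2}^M\frac{g^{(r)}(\bar x)}{r!}\,\frac{\sigma_r(y)}{\binom kr}.$$

By (13) and $\binom kr\ge(k/r)^r$, the term of order $r\ge2$ has modulus at most

$$\Big(\frac{eM\beta}{2\sqrt{kr}}\Big)^r\le\Big(\frac{M\beta}{\sqrt k}\Big)^r.$$

Since $M\beta/\sqrt k\le1/2$, the sum has modulus at most $2M^2\beta^2/k\le\eta$. Thus

$$\phi=\frac{\widehat g(x_1,\dots,x_k)+\eta}{1+2\eta}$$

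lies in $[0,1]$ on every sample.

**Calibration.** Suppose $n\ge4/(\eta\epsilon^2)$. Chebyshev's inequality gives $\mathbb P_q(|K/n-q|>\epsilon/4)\le\eta$. By (14),

$$\alpha:=\mathbb E_a\phi\le3\eta\le\delta,\qquad\mathbb E_p\phi\ge\frac{1-\eta}{1+2\eta}\ge1-3\eta\ge\rho.$$

Reject with probability $\lambda+(1-\lambda)\phi$, where $\lambda=(\delta-\alpha)/(1-\alpha)$. By (14), the rejection probability on a fixed cohort does not depend on the mask and is nondecreasing in $K$. Its mean at risk $a$ is exactly $\delta$.

Stochastic order gives validity under $\mathcal C_0(a)$ and (1) with $\xi=0$. The power at $p$ is at least $\rho$, and $k=O_{\delta,\rho}(1/\epsilon+\beta^2/\epsilon^2)$. This proves Theorem 3. ∎
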